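# Confidence intervals for the error of an arbitrary regression estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Juditsky and Lepski constructed an adaptive estimator whose $L_2$-error can be evaluated at the rate $N^{-2s/(4s+1)}$ on a Sobolev class of regularity $s$. We obtain this rate for every measurable estimator, without splitting the sample, outside a thin set of regression functions. For each $f$ in the class, the amplitudes $\lambda\in[0,1]$ for which $\lambda f$ is exceptional have measure $O(N^{-\gamma}\log N)$, where $\gamma=1/((2s+1)(4s+1))$. The exceptional set cannot be removed, even for adaptive estimators, and its size is optimal up to the logarithm. For the risk averaged over a short interval of amplitudes we find the exact minimax order.

**Key-words:** Loss estimation, nonparametric regression, confidence intervals, posterior covariance, random coding

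## 1 Introduction

Suppose that a function $f$ on $[0,1]$ is observed through

$$y_i=f(i/N)+w_i,\qquad i=1,\dots,N,\tag{1}$$

where the $w_i$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma$ is known. An estimator $\hat f_N$ has been computed from these data. We want to evaluate its realized error $m_N=\|\hat f_N-f\|$ in $L_2[0,1]$ from the same data.

Let $f$ belong to a Sobolev class $\mathcal F(s,L)$. We take $s>1/2$, so that the values $f(i/N)$ are defined. The minimax rate for estimating $f$ is $r_N=N^{-s/(2s+1)}$. The main theorem of Juditsky and Lepski [11, Theorem 2] gives a particular wavelet estimator and a statistic $\hat m_N$ which recovers its error at the faster rate

$$\rho_N=N^{-2s/(4s+1)}.$$

Their estimator is *adaptive in order*: it attains the minimax rate on each Sobolev class without knowing the class.

Later results also restrict the estimator, or change the target. The confidence balls of [1], [3] and [5] have centres designed for the purpose. The centre in [17] is arbitrary, but it must be computed from a separate part of the sample. Stein's estimate [18] applies to weakly differentiable estimators, and its accuracy, found in [2], depends on their Jacobian. The method of [14] allows any estimator, but targets its expected loss at an increased noise level. For loss estimation in sparse linear models see [4].

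This leaves two questions.

1. Can the error of *every* estimator be evaluated at the rate $\rho_N$, uniformly over $\mathcal F(s,L)$?
2. If not, how large is the set of functions which has to be given up?

The answer to the first question is negative. By Theorem 1 there are estimators, adaptive in order, whose error cannot be evaluated uniformly at a rate better than

$$N^{-1/2+1/(6s+3)}\gg\rho_N.\tag{2}$$

The answer to the second is governed by

$$\gamma=\frac1{(2s+1)(4s+1)}.$$

Theorem 2 gives the rate $\rho_N$ for every estimator, outside a set which occupies a fraction $O(N^{-\gamma}\log N)$ of each segment $\{\lambda f:0\le\lambda\le1\}$. A fraction of order $N^{-\gamma}$ is unavoidable. Moreover, let $R_\delta(\hat m_N,f)$ be the root mean square error of $\hat m_N$ when the regression function is $\lambda f$, with $\lambda$ unobserved and uniform on $[1-\delta,1]$. Then

$$\sup_{\hat f_N}\ \inf_{\hat m_N}\ \sup_{f\in\mathcal F(s,L)}R_\delta(\hat m_N,f)\asymp\rho_N\max\{1,(N^\gamma\delta)^{-1/4}\},\qquad N^{-1/(6s+3)}\le\delta\le\tfrac12.\tag{3}$$

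The threshold $\delta=N^{-\gamma}$ lies inside this range for every $s>1/2$. For smaller $\delta$, and for the uniform risk, we do not determine the exact order.

The upper bound combines the second order Stein formula [2] with an idea of Eldan [8], in the form given by El Alaoui and Montanari [7]: a posterior covariance is small on average over the noise level. In our problem the noise level is fixed, and we obtain the same effect from priors which are unimodal in the generalized sense of [15]. The lower bound uses many independent random codes working at capacity. The fluctuation of the information density on which it rests is familiar from coding theory [16].

Section 2 fixes the notation, and Section 3 states the lower bound. The evaluation rule is given in Section 4, and a version which adapts to the regularity in Section 5. Section 6 contains the proofs.

## 2 Classes and risks

### 2.1 Sobolev classes

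Let $\phi$, $\psi_{jk}$ ($j\ge0$, $0\le k<2^j$) be an orthonormal basis of $L_2[0,1]$, with $\phi$ Lipschitz. We assume that, for some $A$, the function $\psi_{jk}$ is bounded by $A2^{j/2}$, has Lipschitz constant at most $A2^{3j/2}$, and vanishes for $|x-k2^{-j}|>A2^{-j}$. The $C^1$ wavelet bases of [6] have these properties after relabelling the coarse scaling functions. As in [11],

$$\mathcal F=\mathcal F(s,L)=\Big\{f=\alpha\phi+\sum_{j,k}\beta_{jk}\psi_{jk}:\ \alpha^2+\sum_j2^{2js}\|\beta_{j\cdot}\|^2\le L^2\Big\}.$$

Let $V\subset L_2[0,1]$ consist of the functions which are constant on each interval $((i-1)/N,i/N]$. Denote by $Sf$ and $Y$ the elements of $V$ with values $f(i/N)$ and $y_i$. Then (1) reads

$$Y=\theta+\epsilon\xi,\qquad\theta=Sf,\qquad\epsilon=\sigma/\sqrt N,$$

with $\xi$ standard Gaussian in $V$. Let $\Pi_J$ be the orthogonal projector onto the span of $S\phi$ and the $S\psi_{jk}$ with $j<J$. Its rank is $D_J\le2^J$. We put

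$$b_J(\theta)=\|\theta-\Pi_J\theta\|,\qquad q_J=\|\Pi_JY\|^2-\epsilon^2D_J.$$

### 2.2 Risks of an evaluation rule

An *estimator* is any Borel map $\hat f_N:\mathbf R^N\to L_2[0,1]$. No continuity or moment condition is imposed. For a statistic $\hat m$ and $0<\delta\le1/2$ define

$$R(\hat m,f)^2=E_f(\hat m-\|\hat f_N-f\|)^2,\qquad R_\delta(\hat m,f)^2=\frac1\delta\int_{1-\delta}^1R(\hat m,\lambda f)^2\,d\lambda.$$

Since $\lambda\mathcal F\subset\mathcal F$, we have $\sup_{\mathcal F}R_\delta\le\sup_{\mathcal F}R$. We also write

$$\delta_N=N^{-1/(6s+3)},\qquad\varphi_N(\delta)=\Big(\frac{r_N^2}{N\delta}\Big)^{1/4}=\rho_N(N^\gamma\delta)^{-1/4}.$$

Note that $\delta_N=o(N^{-\gamma})$, because $s>1/2$. All statements are for $N$ large enough. The positive constants $c,C$ may depend on the classes, the basis and $\sigma$, but not on $N$ or $\delta$.

## 3 Lower bound for error evaluation

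Given an estimator $\hat f_N$, put

$$\mathcal P(\hat f_N,\delta,\tau)=\inf_{\hat m}\sup_{f\in\mathcal F}\frac1\delta\int_{1-\delta}^1P_{\lambda f}\big(\big|\hat m-\|\hat f_N-\lambda f\|\big|\ge\tau\big)\,d\lambda.$$

**Theorem 1.** *(a) Let the estimators $\tilde f_N$ satisfy $\sup_{\mathcal F}E_f\|\tilde f_N-f\|^2=O(r_N^2)$. There is $c>0$ such that for each $\delta\in[\delta_N,1/2]$ some estimator $\hat f_N$ satisfies*

$$\mathcal P(\hat f_N,\delta,c\varphi_N(\delta))\ge c.$$

*It can be chosen so that, for all $s'>1/2$ and $L'>0$, uniformly in $\delta$,*

$$\sup_{f\in\mathcal F(s',L')}E_f\|\hat f_N-\tilde f_N\|^2=O(N^{-2s'/(2s'+1)}).\tag{4}$$

*In particular, $\hat f_N$ is adaptive in order whenever $\tilde f_N$ is.*

*(b) Suppose that $\|\hat f_N\|/\rho_N\to0$ in probability under $f=0$. Then $\mathcal P(\hat f_N,\delta,c\rho_N)\ge c$ for all $\delta\in(0,1/2]$.*

**Remark:** Taking $\delta=\delta_N$ gives (2). For $s=1$ this bound is $N^{-7/18}$, whereas $\rho_N=N^{-2/5}$.

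Next fix any $C_0$, and take $\delta=\eta N^{-\gamma}$ with $\eta$ small, so that $\varphi_N(\delta)=\eta^{-1/4}\rho_N$. An average of probabilities can exceed $c/2$ only if a fraction $c/4$ of them exceed $c/4$. Hence, for the estimator in (a) and every $\hat m$, there is $f\in\mathcal F$ such that

$$\operatorname{Leb}\{\lambda\in[0,1]:R(\hat m,\lambda f)>C_0\rho_N\}\ge c(C_0)N^{-\gamma}.\tag{5}$$

## 4 A confidence interval for an arbitrary estimator

Let $\Theta=S\mathcal F$ and $B=\sup_\Theta\|\theta\|$. The construction has four inputs: a statistic $q$ which estimates $\|\theta\|^2$, a number $p\ge1$, a convex nondecreasing function $\Phi$ on $[0,\infty)$, and a function $K$ on $\Theta$. For a statistic $T$ define

$$\Delta(\theta)=q+\|\theta\|^2-2\langle\theta,Y\rangle,\qquad X(T,\theta)=\Big(\big|T-\|\hat f_N-\theta\|\big|-|\Delta(\theta)|^{1/2}\Big)_+,$$

$$\mathcal L(T,\theta)=\int_0^1E_{\lambda\theta}\Phi\big(X(T,\lambda\theta)\big)\,p\lambda^{p-1}d\lambda.$$

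**Algorithm 1.** Choose a finite $N^{-4}$-net $\Theta_0\subset\Theta$ and an integer $I>N^4\log|\Theta_0|$.

1. For a probability $\pi$ on $\Theta_0$, take as prior the law of $\lambda\vartheta$, where $\vartheta\sim\pi$ and $\lambda$ is independent with density $p\lambda^{p-1}$ on $[0,1]$. Let $\mu$ and $\Sigma$ be the posterior mean and covariance given $Y$. Let $T_\pi$ be the point of $[\|\hat f_N\|-B,\|\hat f_N\|+B]$ nearest to
$$\Big[\|\hat f_N-\mu\|^2+\big(q+\|\mu\|^2-2\langle\mu,Y\rangle+2\operatorname{tr}\Sigma\big)_+\Big]^{1/2}.\tag{6}$$
2. Starting from the uniform law $\pi_1$, compute
$$\pi_{i+1}(\vartheta)\propto\pi_i(\vartheta)\exp\big\{N^{-2}\big(\mathcal L(T_{\pi_i},\vartheta)-K(\vartheta)\big)\big\}.$$
3. Set $\hat m_N=I^{-1}\sum_{i=1}^IT_{\pi_i}$.

Step 2 is the multiplicative weights method of [9]. It uses the map $\hat f_N$, but not the data.

**Theorem 2.** *Let $\hat f_N$ be any estimator. Use Algorithm 1 with $K=0$ and $q=q_J$, where $2^J\asymp N^{2/(4s+1)}$. The following bounds hold with $C$ independent of $\hat f_N$.*

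*(a) If $0<\delta\le1/2$, $p=1/\delta$ and $\Phi(x)=x^2$, then*

$$\sup_{f\in\mathcal F}R_\delta(\hat m_N,f)\le C\big(\rho_N+\varphi_N(\delta)\big).$$

*(b) If $p=1$ and $\Phi(x)=(x-3\rho_N)_+^2$, there is a set $\mathcal E_N\subset\mathcal F$ such that*

$$\sup_{f\in\mathcal F\setminus\mathcal E_N}\big[E_f(\hat m_N-m_N)^2\big]^{1/2}\le C\rho_N,$$

$$\sup_{f\in\mathcal F}\operatorname{Leb}\{\lambda\in[0,1]:\lambda f\in\mathcal E_N\}\le CN^{-\gamma}\log N.$$

Chebyshev's inequality gives

**Corollary 1.** *In case (b), let $\tau_N(\alpha)=\hat m_N+C\rho_N/\sqrt\alpha$, where $0<\alpha<1$. For every $f\in\mathcal F\setminus\mathcal E_N$,*

$$P_f\big(m_N\le\tau_N(\alpha)\le m_N+2C\rho_N/\sqrt\alpha\big)\ge1-\alpha.$$

**Remark:** Part (a) is the upper bound in (3). The lower bound follows from Theorem 1, with a projection estimator as $\tilde f_N$ in (a) and $\hat f_N=0$ in (b). By (5), the size of $\mathcal E_N$ is optimal up to $\log N$. The algorithm establishes attainability; we make no claim that it is computationally practical.

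## 5 Adaptive evaluation

Suppose now that we only know that $f\in\mathcal F(s^*,L^*)$, with $s^*>1/2$. Below, $J$ ranges over the integers in $[0,\log_2N]$. Put

$$\omega_J=\epsilon^2\big(4\sqrt{2^J\log N}+16\log N\big),$$

$$\mathcal R(\theta)=\min_J\big(b_J(\theta)^2+\epsilon^22^J\big)+4\epsilon^2\log(1+\log_2N).$$

**Algorithm 2.** Run Algorithm 1 on $\Theta=S\mathcal F(s^*,L^*)$ with

$$q=\max_J(q_J-\omega_J),\qquad p=1,\qquad\Phi(x)=x^4,\qquad K=C_*\epsilon^2\mathcal R\log^2N,$$

where $C_*$ is the constant of Lemma 4. This choice of $q$ follows Laurent and Massart [12].

**Theorem 3.** *Let $\hat f_N$ be any estimator. For all $s\ge s^*$, $L\le L^*$ and $f\in\mathcal F(s,L)$, the output of Algorithm 2 satisfies*

$$R(\hat m_N,\lambda f)\le C\Big(\frac{\sqrt{\log N}}N\Big)^{2s/(4s+1)}$$

*for all $\lambda\in[0,1]$ outside a set of measure at most $CN^{-\gamma}\log^2N$. Here $\gamma=\gamma(s)$, and $C$ does not depend on $f$ or $\hat f_N$.*

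**Comments:** This is the rate obtained in [11, Theorem 3] for one wavelet estimator. Both the rate and the bound on the exceptional set correspond to the unknown regularity $s$.

## 6 Proof of Theorems

### 6.1 Proof of Theorem 1

We use the discretization bounds of Lemma 1 (Section 6.3) and the following result on the Gaussian sequence model. Let

$$\mathcal G=\{\eta\in\mathbf R^n:\sqrt n/2\le\|\eta\|\le2\sqrt n\}.$$

**Proposition 1.** *Let $n$ be a sufficiently large power of two and $0<\delta\le1/2$. Let $d$ be the largest power of two not exceeding $\min\{n^{2/3},(n/\delta)^{1/2}\}$. Let $\ell$ have a given law on $[1-\delta,1]$.*

*There are a probability $\nu$ on $\mathbf R^n$ with $\nu(\mathcal G^c)\le C/n$, and a Borel map $u(\ell,x)$ into the unit sphere, with the following property. If $\ell$, $\eta\sim\nu$ and $\xi\sim\mathcal N(0,I_n)$ are independent and $x=16\ell\eta+\xi$, then*

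$$P\big(|Z-\langle u(\ell,x),\eta\rangle|\ge\sqrt d/46\big)\ge c_0$$

*for every $Z$ which is conditionally independent of $\eta$ given $(\ell,x)$. The constants are absolute.*

**Part (a).** Let $n=2^j$ be the largest power of two with $2048\epsilon^2n^{2s+1}\le L^2$. Then $n\asymp N^{1/(2s+1)}=o(\sqrt N)$. For $\delta\ge\delta_N$,

$$a:=\epsilon\sqrt n\asymp r_N,\qquad\epsilon\sqrt d\asymp\varphi_N(\delta).$$

For $\eta\in\mathcal G$ the function

$$f_\eta=\frac L2\phi+16\epsilon\sum_k\eta_k\psi_{jk}$$

belongs to $\mathcal F$. Its first term serves to reveal the amplitude.

Let $H$ be the span of $\phi$ and the $\psi_{jk}$ of level $j$. By Lemma 1(a), the singular values of $S|_H$ are $1+O(n/N)$. Polar decomposition gives an isometry $U:H\to V$ with

$$\|Ug-Sg\|+\|Ug-g\|\le C(n/N)\|g\|,\qquad g\in H.\tag{7}$$

Define the statistics $x_0=\langle Y,U\phi\rangle$ and $x=\epsilon^{-1}(\langle Y,U\psi_{jk}\rangle)_k$. Let $\ell$ be the point of $[1-\delta,1]$ nearest to $2x_0/L$.

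Let $\lambda$ be uniform on $[1-\delta,1]$ and independent of $\eta\sim\nu$. Denote by $P$ the joint law under which $Y=\lambda Sf_\eta+\epsilon\xi$. Denote by $Q$ the law under which

$$x_0=\lambda L/2+\epsilon\xi_0,\qquad x=16\ell\eta+\xi',$$

and the component of $Y$ orthogonal to $UH$ is pure noise. Here $\xi_0$ and $\xi'$ are standard Gaussian, and all noises are independent. The law of $\ell$ under $Q$ does not involve $\nu$. We take $\nu$ and $u$ from Proposition 1 for this law.

For $\eta\in\mathcal G$, replacing $S$ by $U$ costs $O(n/\sqrt N)$ in total variation, by (7). Replacing $\lambda$ by $\ell$ in the conditional mean of $x$ then costs at most $C\sqrt n\,E|\ell-\lambda|=O(\epsilon\sqrt n)$. Thus $P$ and $Q$ are at distance $o(1)$.

Put $v=\sum_ku_k(\ell,x)\psi_{jk}$, so that $\langle v,\lambda f_\eta\rangle=16\epsilon\lambda\langle u,\eta\rangle$. Under $Q$, the pair $(\lambda,Y)$ is conditionally independent of $\eta$ given $(\ell,x)$. Since $\lambda\ge1/2$, every statistic $Z(Y)$ satisfies

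$$P\big(|Z-\langle v,\lambda f_\eta\rangle|\ge\epsilon\sqrt d/6,\ \eta\in\mathcal G\big)\ge c_0-o(1).\tag{8}$$

Consider the estimator

$$f_N^+=\tilde f_N+a\,v\,1_{\mathcal A},\qquad\mathcal A=\{\|x\|\ge2\sqrt n\}.$$

Under any $f\in\mathcal F(s',L')$ the vector $x$ is Gaussian with identity covariance. By (7) and Lemma 1(b), its mean differs from $\beta_{j\cdot}/\epsilon$ by $o(\sqrt n)$, uniformly over the class. Its noise has norm at most $\frac32\sqrt n$, except with probability at most $e^{-n/8}$.

If $s'>s$, then $\|\beta_{j\cdot}\|\le L'n^{-s'}=o(a)$, so $P_f(\mathcal A)\le e^{-n/8}$. If $s'\le s$, then $a=O(N^{-s'/(2s'+1)})$. In both cases $f_N^+$ satisfies (4). On the other hand, for $f=\lambda f_\eta$ with $\eta\in\mathcal G$ we have $\|\beta_{j\cdot}\|/\epsilon\ge4\sqrt n$, and so $P_f(\mathcal A^c)\le e^{-n/8}$.

On $\mathcal A$,

$$\langle v,f\rangle=\langle v,\tilde f_N\rangle+\frac{a^2+\|\tilde f_N-f\|^2-\|f_N^+-f\|^2}{2a}.$$

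Take any rules $\tilde m$ and $m^+$ for the two errors, and define $Z$ by substituting them in the right-hand side. By Markov's inequality there is $C_1$ with $P_f(\|\tilde f_N-f\|>C_1a)\le c_0/4$ on $\mathcal F$. Put

$$\tau=\frac{\epsilon\sqrt d}{12(C_1+1)}\le a.$$

Suppose that $\mathcal A$ occurs, that $\|\tilde f_N-f\|\le C_1a$, and that both rules err by less than $\tau$. Then

$$|Z-\langle v,f\rangle|<\frac{\tau(2C_1+1)a+\tau(2C_1+3)a}{2a}=\frac{\epsilon\sqrt d}6.$$

Comparing with (8) and taking the infimum over both rules, we obtain

$$\mathcal P(\tilde f_N,\delta,\tau)+\mathcal P(f_N^+,\delta,\tau)\ge c_0/2.$$

One of the two estimators therefore has the required properties.

**Part (b).** Now take $n=2^j\asymp N^{2/(4s+1)}$ and $f_\eta=c_1\epsilon n^{-1/4}\sum_k\eta_k\psi_{jk}$, with independent uniform signs $\eta_k$. This is the usual testing prior [10]. For small $c_1\le1$, all $f_\eta$ belong to $\mathcal F$ and have a common norm $b\asymp\rho_N$.

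Fix $\lambda\in[1/2,1]$. Replacing $S$ by the isometry (7) for this level costs $O(n^{5/4}/N)=o(1)$ in total variation. After this replacement, the likelihood ratio of the mixture of the $P_{\lambda f_\eta}$ to $P_0$ has second moment

$$\cosh^n(\lambda^2c_1^2n^{-1/2})\le e^{1/2}.$$

The total variation distance between the mixture and $P_0$ is thus at most $\frac12(e^{1/2}-1)^{1/2}+o(1)<1/2$.

Let $\mathcal B=\{\|\hat f_N\|\le b/8,\ \hat m\le b/4\}$. Under $\lambda f_\eta$, the rule $\hat m$ errs by at least $b/8$ on $\mathcal B$. Under $f=0$ it errs by at least $b/8$ on $\mathcal B^c$, apart from an event of probability $o(1)$. The two probabilities sum to at least $1/2-o(1)$. Averaging over $\lambda$ completes the proof. ∎

### 6.2 Proof of Proposition 1

Split the coordinates into $k=n/d$ blocks of length $d$. By the choice of $d$,

$$d\ge\sqrt n/2,\qquad k\ge\sqrt d,\qquad\sqrt d\,\delta/k\le d^{-1/2}.\tag{9}$$

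For $b=1,\dots,k$ put

$$\ell_b=1-\delta+b\delta/k,\qquad M_b=\big\lceil(1+256\ell_b^2)^{d/2}\big\rceil.$$

Independently for each block, draw a codebook of independent vectors $z_1,\dots,z_{M_b}\sim\mathcal N(0,I_d)$. Let $\nu$ be the product over the blocks of the laws

$$\frac12\mathcal N(0,I_d)+\frac1{2M_b}\sum_{i=1}^{M_b}\delta_{z_i}.$$

The codebooks will be fixed at the end.

Condition on $\ell$, and put $t=256\ell^2\in[64,256]$. In a given block, write $x=\sqrt t\,\eta+\xi$ for the observation and $\bar x=\sqrt t\,x/(1+t)$. Let $g_v$ be the density of $\mathcal N(0,vI_d)$. The posterior law in this block is

$$\frac{\mathcal N(\bar x,(1+t)^{-1}I_d)+\sum_i\Lambda_i\delta_{z_i}}{1+\sum_i\Lambda_i},\qquad\Lambda_i=\frac{g_1(x-\sqrt t\,z_i)}{M_b\,g_{1+t}(x)}.\tag{10}$$

Call the block *ambiguous* if $\sum_i\Lambda_i\le7$ and, for some $i$, both $\Lambda_i\ge1$ and $\|z_i-\bar x\|^2\ge d/514$.

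If there is an ambiguous block, take the first one and the first such $i$. Let $u$ be the unit vector in the direction $z_i-\bar x$, extended by zero to the other blocks. Otherwise let $u$ be a fixed unit vector.

In the first case, (10) shows that the posterior law of $\langle u,\eta-\bar x\rangle$ has mass at least $1/16$ on $(-\infty,0]$. It also has mass at least $1/8$ at a point exceeding $\sqrt d/23$. Every real number is at distance at least $\sqrt d/46$ from one of these two sets. Hence

$$P\big(|Z-\langle u,\eta\rangle|\ge\sqrt d/46\big)\ge\tfrac1{16}P(\text{some block is ambiguous}).\tag{11}$$

We bound the last probability with the codebooks still random. Consider a block with $|\ell_b-\ell|\le d^{-1/2}$. With probability $1/2$ its parameter is a codeword, which by symmetry we may take to be $z_1$. Then $z_1$ and $\xi$ are independent standard Gaussian vectors, and

$$\log\Lambda_1=a_0+\tfrac12(\|\xi^*\|^2-\|\xi\|^2),\qquad\xi^*=\frac x{\sqrt{1+t}},\qquad a_0=\frac d2\log(1+t)-\log M_b.$$

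The derivative of $\frac12\log(1+256\ell^2)$ is at most $2$ on $[1/2,1]$. Therefore $|a_0|\le2\sqrt d+1$.

The vectors $\xi^*$ and $\xi$ are standard Gaussian, with correlation $(1+t)^{-1/2}$ in each coordinate. Their sum and difference are independent, so

$$\log\Lambda_1=a_0+\sqrt{t/(1+t)}\,\langle G,G'\rangle$$

with independent standard Gaussian vectors $G,G'$. Given $G$ with $d/4\le\|G\|^2\le4d$, this variable is Gaussian with mean $O(\sqrt d)$ and variance in $[d/5,4d]$. It follows that

$$P(1\le\Lambda_1\le3)\ge c/\sqrt d.$$

Next, $z_1-\bar x\sim\mathcal N(0,(1+t)^{-1}I_d)$, so

$$P(\|z_1-\bar x\|^2<d/514)\le P(\chi_d^2<d/2)\le e^{-d/16}.$$

Finally, the other codewords are independent of $(z_1,x)$, and $E[\Lambda_i\mid z_1,x]=1/M_b$ for $i\ne1$. Thus $\sum_{i\ne1}\Lambda_i\le4$ with conditional probability at least $3/4$. Together these bounds show that the block is ambiguous with probability at least $c'/\sqrt d$.

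By (9), at least $\lfloor\sqrt d\rfloor$ blocks satisfy $|\ell_b-\ell|\le d^{-1/2}$. Given $\ell$, the blocks are independent. So some block is ambiguous with probability at least $2c_2$, for an absolute $c_2>0$.

Consequently, with probability at least $c_2$ the codebooks are such that $P(\text{some block is ambiguous})\ge c_2$. Averaged over the codebooks, $\nu$ is $\mathcal N(0,I_n)$, and so $E\nu(\mathcal G^c)\le4/n$. By Markov's inequality, one of these choices of codebooks also has $\nu(\mathcal G^c)\le8/(c_2n)$. We fix it and apply (11). ∎

### 6.3 Passage to the grid

**Lemma 1.** *(a) If $f$ lies in the span of $\phi$ and the wavelets of one level $j$ with $2^j\le N$, then $\|Sf-f\|\le C2^jN^{-1}\|f\|$.*

*(b) Fix $1/2<\kappa<\min(s,1)$. For $f\in\mathcal F(s,L)$,*

$$\|Sf-f\|\le CN^{-\kappa},\qquad b_J(Sf)\le L2^{-Js}+CN^{-\kappa}.$$

**Proof:** For $2^j\le N$, the Lipschitz and support conditions give $\|S\psi_{jk}-\psi_{jk}\|\le C2^j/N$. For $2^j>N$, the function $S\psi_{jk}$ is nonzero on a bounded number of grid intervals, so this norm is at most $C(2^j/N)^{1/2}$. At each point only a bounded number of the functions $S\psi_{jk}-\psi_{jk}$ of level $j$ are nonzero. Hence the same bounds hold for the operator norm of $S-\mathrm{Id}$ on level $j$. Together with $\|S\phi-\phi\|\le C/N$, this gives (a).

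In their respective ranges both bounds are at most $C(2^j/N)^\kappa$. Summing them against $\|\beta_{j\cdot}\|\le L2^{-js}$ gives the first part of (b). For the second, apply the first to the part of $f$ on the levels $j\ge J$. ∎

In particular $B\le C$, and the estimator $\Pi_JY$ with $2^J\asymp N^{1/(2s+1)}$ has quadratic risk at most $Cr_N^2$ on $\Theta$.

### 6.4 Technical lemmas

In Lemmas 2–4 we fix $\pi$ and draw $\theta=\lambda\vartheta$ from the prior of Step 1. Expectations are over both $\theta$ and $Y$. Choose a Borel unit vector $u=u(Y)\in V$ such that the projection of $\hat f_N-\mu$ on $V$ is a multiple of $u$. Put

$$\zeta=\langle u,\theta-\mu\rangle,\qquad W=\epsilon\langle\xi,\mu-\theta\rangle-\operatorname{tr}\Sigma,$$

$$e_0=E\|\mu-\theta\|^2,\qquad v=p\epsilon^2e_0,\qquad X=X(T_\pi,\theta).$$

Note that $X\le2B$ and $|\zeta|\le2B$.

**Lemma 2.** $X\le2|\zeta|+|2W|^{1/2}$.

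**Proof:** Let $g=\hat f_N-\mu$ and $M^2=\|g\|^2+\|\mu-\theta\|^2$. We have $|M^2-\|\hat f_N-\theta\|^2|\le2\|g\||\zeta|$ and $M\ge\|g\|$. Therefore $|M-\|\hat f_N-\theta\||\le2|\zeta|$. Also,

$$q+\|\mu\|^2-2\langle\mu,Y\rangle+2\operatorname{tr}\Sigma=\|\mu-\theta\|^2+\Delta(\theta)-2W.$$

Hence (6) differs from $M$ by at most $|\Delta(\theta)|^{1/2}+|2W|^{1/2}$. The interval in Step 1 contains $\|\hat f_N-\theta\|$, so projecting on it does not increase the error. ∎

The next lemma is the only one which uses the form of the density of $\lambda$.

**Lemma 3.** *We have $E\operatorname{tr}\Sigma^2\le2v$. For every $\tau>0$,*

$$E(|\zeta|-\tau)_+^2\le64v\tau^{-2}\log N+40B^2N^{-4}.$$

**Proof:** For $h>0$ introduce a further observation $Y'=\theta+\epsilon h^{-1/2}\xi'$, with independent standard noise. Let $e_h$ be the Bayes risk for estimating $\theta$ from $(Y,Y')$.

Put $b=\sqrt{1+h}$. By sufficiency, observing the pair is equivalent to observing $b\theta+\epsilon\xi$. A change of variable gives

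$$\begin{aligned}b^2e_h&=\inf_{\hat\theta}\int\!\!\int_0^1E_{b\lambda\vartheta}\|\hat\theta-b\lambda\vartheta\|^2\,p\lambda^{p-1}d\lambda\,\pi(d\vartheta)\\&=b^{-p}\inf_{\hat\theta}\int\!\!\int_0^bE_{\lambda\vartheta}\|\hat\theta-\lambda\vartheta\|^2\,p\lambda^{p-1}d\lambda\,\pi(d\vartheta)\ \ge\ b^{-p}e_0.\end{aligned}$$

Consequently,

$$e_0-e_h\le\big(1-(1+h)^{-1-p/2}\big)e_0\le2phe_0.\tag{12}$$

We compare this bound with the gains of two estimators which use $Y'$.

First take $\mu+t\Sigma(Y'-\mu)$, with $t=(B^2+\epsilon^2/h)^{-1}$. Since $\|\Sigma\|_{\rm op}\le B^2$, its risk given $Y$ is

$$\operatorname{tr}\Sigma-2t\operatorname{tr}\Sigma^2+t^2\operatorname{tr}(\Sigma^3+\epsilon^2h^{-1}\Sigma^2)\le\operatorname{tr}\Sigma-t\operatorname{tr}\Sigma^2.$$

By (12), $E\operatorname{tr}\Sigma^2\le2pe_0(hB^2+\epsilon^2)$. Letting $h\to0$ proves the first claim.

Next take $h=32\epsilon^2\tau^{-2}\log N$. We can write $\langle u,Y'-\mu\rangle=\zeta+\chi$, where $\chi\sim\mathcal N(0,\epsilon^2/h)$. Then $P(|\chi|>\tau/2)\le2N^{-4}$. Consider the estimator $\mu+\hat\zeta u$, where

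$$\hat\zeta=\operatorname{sign}(\zeta+\chi)\min\{(|\zeta+\chi|-\tau/2)_+,\,2B\}.$$

Its gain in squared error over $\mu$ is $\zeta^2-(\zeta-\hat\zeta)^2$.

If $|\chi|\le\tau/2$, then $\hat\zeta$ lies between $0$ and $\zeta$, and $|\hat\zeta|\ge(|\zeta|-\tau)_+$. The gain is then at least $(|\zeta|-\tau)_+^2$. In all cases it is at least $-16B^2\ge(|\zeta|-\tau)_+^2-20B^2$. Therefore

$$E(|\zeta|-\tau)_+^2\le e_0-e_h+40B^2N^{-4},$$

and (12) finishes the proof. ∎

**Lemma 4.** *For a constant $C_*$ independent of $\pi$, $p$ and $\hat f_N$, and for all $\tau>0$,*

$$EX^2\le C_*\sqrt v,\qquad E(X-3\tau)_+^2\le C_*\big(v\tau^{-2}\log N+N^{-4}\big),$$

$$EX^4\le C_*\big(v\log^2N+N^{-2}\big).$$

**Proof:** The second order Stein formula [2, Theorem 2.1] states that a Lipschitz map $F:V\to V$ satisfies

$$E\big(\langle\xi,F(\xi)\rangle-\operatorname{div}F(\xi)\big)^2=E\|F(\xi)\|^2+E\operatorname{tr}\big[(\nabla F(\xi))^2\big].$$

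We apply it, given $\theta$, to $F(\xi)=\epsilon(\mu(\theta+\epsilon\xi)-\theta)$. Differentiating Bayes' formula gives $\nabla F=\Sigma$, which is bounded. By Lemma 3,

$$EW^2=\epsilon^2e_0+E\operatorname{tr}\Sigma^2\le3v,\qquad E\zeta^2=E\langle u,\Sigma u\rangle\le\sqrt{2v}.$$

The first claim now follows from Lemma 2. That lemma also gives

$$(X-3\tau)_+^2\le8(|\zeta|-\tau)_+^2+2(|2W|^{1/2}-\tau)_+^2\le8(|\zeta|-\tau)_+^2+8W^2/\tau^2,$$

which proves the second claim. For the third, write

$$EX^4=12\int_0^{2B}t\,E(X-t)_+^2\,dt.$$

Use $X\le2B$ for $t\le1/N$, and the second claim for $t>1/N$. ∎

**Lemma 5.** *Let $\Phi$ and $K$ be as in Theorem 2 or Algorithm 2. Suppose that $\int(\mathcal L(T_\pi,\cdot)-K)\,d\pi\le a$ for every probability $\pi$ on $\Theta_0$. If $\theta\in\Theta$ and $\vartheta$ is a nearest point of $\Theta_0$, then*

$$\mathcal L(\hat m_N,\theta)\le K(\vartheta)+a+CN^{-2}.$$

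**Proof:** The functions $G_i=\mathcal L(T_{\pi_i},\cdot)-K$ are bounded by a constant. By Hoeffding's lemma, the normalizing factor in Step 2 is at most $\exp(N^{-2}a+CN^{-4})$. Since $\pi_{I+1}(\vartheta)\le1$,

$$N^{-2}\sum_{i\le I}G_i(\vartheta)\le\log|\Theta_0|+I(N^{-2}a+CN^{-4}).$$

The functional $\mathcal L$ is convex in its first argument, so the claim holds for $\theta=\vartheta$.

Now let $\|\theta-\vartheta\|\le N^{-4}$ and $0\le\lambda\le1$. For every statistic $T$,

$$|X(T,\lambda\theta)-X(T,\lambda\vartheta)|\le N^{-4}+N^{-2}\sqrt{2(B+\|Y\|)}.$$

We have $E\|Y\|\le B+\sigma$, and the two laws of $Y$ are at total variation distance at most $N^{-4}/\epsilon$. For $T=\hat m_N$ the variable $X$ takes values in $[0,2B]$, where $\Phi$ is bounded and Lipschitz. Thus $|\mathcal L(\hat m_N,\theta)-\mathcal L(\hat m_N,\vartheta)|\le CN^{-2}$. ∎

### 6.5 Proof of Theorem 2

For $q=q_J$, under $P_\theta$,

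$$\Delta(\theta)=\Delta_J:=\epsilon^2(\|\Pi_J\xi\|^2-D_J)-b_J(\theta)^2-2\epsilon\langle\theta-\Pi_J\theta,\xi\rangle.\tag{13}$$

Lemma 1 and the choice of $J$ give

$$E_\theta|\Delta_J|\le\epsilon^2\sqrt{2D_J}+2b_J(\theta)^2+\epsilon^2\le C\rho_N^2.$$

By the definition of $X$ and Lemma 1, with $\theta=Sf$,

$$|\hat m_N-m_N|\le X(\hat m_N,\theta)+\min\{|\Delta(\theta)|^{1/2},2B\}+CN^{-\kappa}.\tag{14}$$

Hence, for every $f\in\mathcal F$,

$$R(\hat m_N,f)^2\le C\rho_N^2+3E_fX(\hat m_N,Sf)^2.\tag{15}$$

Every prior of Step 1 is carried by $\Theta$. By the remark after Lemma 1, $e_0\le Cr_N^2$, and so $v\le Cpr_N^2/N$.

In case (a), Lemmas 4 and 5 give $\mathcal L(\hat m_N,\theta)\le C\varphi_N(\delta)^2$ on $\Theta$. For $\lambda\in[1-\delta,1]$,

$$p\lambda^{p-1}\ge\delta^{-1}(1-\delta)^{1/\delta-1}\ge(e\delta)^{-1}.$$

We apply (15) to $\lambda f$ and integrate over this interval. This proves (a).

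In case (b), the same lemmas with $\tau=\rho_N$ give, for every $f\in\mathcal F$,

$$\int_0^1E_{\lambda f}\big(X(\hat m_N,\lambda Sf)-3\rho_N\big)_+^2\,d\lambda\le\frac{Cr_N^2\log N}{N\rho_N^2}=C\rho_N^2N^{-\gamma}\log N.$$

Let $\mathcal E_N$ be the set of $f\in\mathcal F$ with $E_f(X(\hat m_N,Sf)-3\rho_N)_+^2>\rho_N^2$. Markov's inequality gives the stated bound on its measure along each segment. Outside $\mathcal E_N$ we have $E_fX^2\le20\rho_N^2$, and (15) applies. ∎

### 6.6 Proof of Theorem 3

Put $\bar\rho_N=(\sqrt{\log N}/N)^{2s/(4s+1)}$, and let $\theta\in S\mathcal F(s,L)$. Now $\Delta(\theta)=\max_J(\Delta_J-\omega_J)$, with $\Delta_J$ as in (13).

We use the inequality $P(|\chi_D^2-D|>2\sqrt{Dx}+2x)\le2e^{-x}$ of [12, Lemma 1] with $x=4\log N$, and the Gaussian tail bound for the last term of (13). With probability at least $1-CN^{-3}$,

$$-2b_J(\theta)^2-\omega_J\le\Delta_J\le\omega_J\qquad\text{for all }J.$$

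On this event $|\Delta(\theta)|\le2\min_J(b_J(\theta)^2+\omega_J)$. Taking $2^J\asymp(N/\sqrt{\log N})^{2/(4s+1)}$ bounds this by $C\bar\rho_N^2$. By (14), inequality (15) holds on $\mathcal F(s,L)$ with $\bar\rho_N$ in place of $\rho_N$.

Leung and Barron [13] proved that, given $M$ projection estimators in the model $Y=\theta+\epsilon\xi$, there is one estimator whose quadratic risk at every $\theta$ exceeds the least of their risks by at most $4\epsilon^2\log M$. We apply this to the $\Pi_JY$. Since $\mathcal R(\lambda\vartheta)\le\mathcal R(\vartheta)$ for $\lambda\in[0,1]$, we get $e_0\le\int\mathcal R\,d\pi$.

By the last bound of Lemma 4, the hypothesis of Lemma 5 holds with $a=C_*N^{-2}$. If $f\in\mathcal F(s,L)$ and $\|\vartheta-Sf\|\le N^{-4}$, then $\mathcal R(\vartheta)\le Cr_N^2$ by Lemma 1. Therefore

$$\int_0^1E_{\lambda f}X(\hat m_N,\lambda Sf)^4\,d\lambda\le\frac{Cr_N^2\log^2N}N=C\rho_N^4N^{-\gamma}\log^2N.$$

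The integrand exceeds $\rho_N^4$ on a set of measure at most $CN^{-\gamma}\log^2N$. For all other $\lambda$ we have $E_{\lambda f}X^2\le\rho_N^2$, and so $R(\hat m_N,\lambda f)\le C\bar\rho_N$. ∎
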